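\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{{\bf R}}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newcommand{\eps}{\varepsilon}

\title{Critical Prior Tails for the Equations of States\\ on Noncompact Parameter Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The widely applicable information criterion (WAIC) rests on Watanabe's equations of states, which were proved for compact parameter sets. In this paper, we determine how far compactness can be replaced by decay of the prior. Let $\lambda$ be the learning coefficient, $\beta$ the inverse temperature, and $r$ the number of unbounded parameters. Under uniform bounds on the model, the equations hold (1) for $\beta<1$ with no tail condition, (2) for $\beta=1$ if the prior tail is $(\log R)^{-\gamma}$ with $\gamma>1+\lambda$, and (3) for $\beta>1$ if it is $R^{-\kappa}$ with $\kappa>r(\beta-1)$. Our main result is that both exponents are optimal. For a classifier with one cosine unit and $\beta=1$, the bias of WAIC has exact order $n^{\lambda-\gamma}$ when $\lambda<\gamma<\lambda+2$, and the posterior is inconsistent exactly when $\gamma<\lambda$. We also obtain a two-parameter analytic model, containing the true distribution, in which the posterior is consistent but WAIC and cross validation differ by order $n^{-1/2}$.
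\end{abstract}

\section{Introduction}

In a singular learning machine the posterior distribution is not asymptotically normal, and the number of parameters does not measure the gap between training and generalization. Watanabe \cite{W1} discovered that this gap can nevertheless be computed from the training samples. His equations of states relate the Bayes and Gibbs errors up to a remainder $o(1/n)$, where $n$ is the sample size, and they make WAIC asymptotically unbiased. The theory was later extended to regular models which do not contain the true distribution \cite{W3}. For the ordinary posterior, WAIC was also shown to agree with leave-one-out cross validation up to $O_p(n^{-2})$ \cite{W2}.

For singular models these theorems assume a compact set of parameters, and so does recent work such as \cite{HKT}. Most priors in use have unbounded support. In \cite{W1} the assumption is motivated by the regression function $a\sin(bx)$, for which the maximum likelihood estimator does not exist. However, the equations of states concern the posterior, and a proper prior gives little mass to large $b$. The example therefore leaves a question: does it break the equations, and if so, for which priors?

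Related questions have been studied for posterior consistency. Barron's example \cite{BSW,BW} shows that oscillating densities can make a nonparametric posterior inconsistent. Entropy or summability conditions exclude this behavior \cite{GGV,Walker}, and they are unnecessary when the likelihood is raised to a power less than one \cite{WH,Zhang}. Closest to our model, Bariletto, Flores and Walker \cite{BFW} study a one-parameter cosine density and give sufficient conditions for consistency. These results do not decide the equations of states, since a set of posterior probability $1/n$ is enough to violate them. On the other side, learning curves can change order when the true distribution is outside a singular model \cite{W4}, and WAIC can be inaccurate in finite samples with influential observations \cite{VGG}. We know of no earlier counterexample to the equations for a fixed analytic model which contains the true distribution and has a proper positive prior.

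In this paper, we find the critical decay of the prior at every temperature. If $b\in\R^r$ is the unbounded part of the parameter, the critical probability of $\{|b|>R\}$ is
\[
(\log R)^{-(1+\lambda)}\quad(\beta=1),\qquad\qquad R^{-r(\beta-1)}\quad(\beta>1),
\]
and there is no restriction for $\beta<1$. Sufficiency follows by combining known methods. The main work is in the lower bounds, which are attained by a classification version of Watanabe's example.

Section 2 states the results, and Section 3 gives their consequences for WAIC and cross validation. Section 4 proves the theorems. Sections 5 and 6 contain a discussion and the conclusion. The lemmas are proved in the Appendix.

\section{Main Results}

Let $X,X_1,\dots,X_n$ be independent with density $q$. A learning machine is a family of densities $p(\cdot|w)$ with the same support as $q$, where
\[
w=(a,b)\in W=W_1\times\R^r,\qquad W_1\subset\R^{d-r}\ \mbox{compact},\quad r\ge1 .
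\]
Let $\varphi$ be a prior probability density, and let $\varphi(U)$ be the mass of a set $U$. Put
\[
f(X,w)=\log\frac{q(X)}{p(X|w)},\qquad K(w)=E_X[f(X,w)],\qquad L(w)=\prod_{i=1}^n e^{-f(X_i,w)} .
\]
For $0<\beta<\infty$, let $Z(U)=\int_U L^\beta\varphi\,dw$ and $Z=Z(W)$. The average over the posterior $L^\beta\varphi/Z$ is written $\av{\cdot}$. With $f_i=f(X_i,w)$, the Bayes and Gibbs generalization and training errors are
\begin{align*}
B_g&=-E_X[\log\av{e^{-f(X,w)}}],& B_t&=-\frac1n\sum_{i}\log\av{e^{-f_i}},\\
G_g&=\av{K},& G_t&=\frac1n\sum_{i}\av{f_i}.
\end{align*}
The functional variance is $V=\frac1n\sum_i(\av{f_i^2}-\av{f_i}^2)$. We study three remainders,
\begin{align*}
\Delta_1&=E[B_g-B_t-2\beta(G_t-B_t)],\\
\Delta_2&=E[G_g-G_t-2\beta(G_t-B_t)],\\
\Delta_V&=E[B_g-B_t-\beta V].
\end{align*}
The equations of states are the assertions $\Delta_1=o(1/n)$ and $\Delta_2=o(1/n)$.

Replacing $f$ by $-\log p$ in the four errors gives the losses $BL_g$, $BL_t$, $GL_g$, $GL_t$. The criteria of \cite{W1} are
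\begin{gather*}
\WAIC_1=BL_t+2\beta(GL_t-BL_t),\qquad \WAIC_2=GL_t+2\beta(GL_t-BL_t),\\
\WAIC_V=BL_t+\beta V,
\end{gather*}
the last being the form in common use. The three remainders are the amounts by which they underestimate $BL_g$, $GL_g$, and $BL_g$ on average.

The letters $c,C$ denote positive constants independent of $n$ and $w$. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants, for large $n$ if $n$ is involved. In particular it includes positivity.

For the sufficient conditions we assume the following.

\noindent{\bf (B.1)} $K$ is bounded. There is a function $M\ge1$ with $E[e^{sM(X)}]<\infty$ for all $s>0$ such that, for all $w,w'\in W$,
\[
|f(X,w)|\le M(X)\sqrt{K(w)},\qquad |f(X,w)-f(X,w')|\le M(X)|w-w'|.
\]
{\bf (B.2)} The volume $\Phi(t)=\varphi\{K\le t\}$ satisfies $\log\Phi(t)/\log t\to\lambda\in(0,\infty)$ as $t\to0$.

\vskip3mm\noindent{\bf Remark.} For a compact analytic model, $\lambda$ is the usual learning coefficient. The first inequality in (B.1) is a uniform version of the standard form in Lemma 4 of \cite{W1}, with stronger moments. Condition (B.1) holds for the regression $a\sin(bx)$ with normal noise, $x$ uniform on $[-1,1]$, and true amplitude zero.

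\begin{Theorem}\label{T1}
Assume (B.1) and (B.2), and let $\Delta$ be any of the three remainders.\\
(1) If $\beta<1$, then $\Delta=O((\log n/n)^{3/2})$.\\
(2) If $\beta=1$ and, for some $\gamma>0$,
\[
\varphi\{K\le t,\ |b|>R\}\le C\,\Phi(t)(\log R)^{-\gamma}\qquad(t>0,\ R\ge2),
\]
then $\Delta=O(n^{\delta}(n^{\lambda-\gamma}+n^{-3/2}))$ for every $\delta>0$. Hence $\Delta=o(1/n)$ if $\gamma>1+\lambda$.\\
(3) If $\beta>1$ and $\varphi\{|b|>R\}\le CR^{-\kappa}$ with $\kappa>r(\beta-1)$, then $\Delta=O((\log n/n)^{3/2})$.\\
In each case $E\av{K^{3/2}}$ satisfies the same bound.
\end{Theorem}

We now define the {\it cosine machine}. A sample is $X=(x,y)$, where the input $x$ is uniform on $[-1,1]^r$ and the label is $y=\pm1$. For $a\in[-A,A]$ and $b\in\R^r$, let
\[
p(y|x,w)=\frac{1+y\,u(x,w)}2,\qquad u(x,w)=\tanh(a\cos(b\cdot x)).
\]
The true distribution is given by $a=0$, so the labels are fair coins. Losses are those of $y$ given $x$; thus $BL_g,GL_g\ge\log2$. The prior is
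\[
\varphi(a,b)\propto|a|^{2\lambda-1}\pi(b),\qquad\lambda>0,
\]
where $\pi$ is a probability density. The value $\lambda=1/2$ gives the uniform prior on $a$. Conditions (B.1) and (B.2) hold with this $\lambda$, by (\ref{basic}) below. We use the cosine because the sine has an additional singularity at $b=0$, which is unrelated to compactness. Two kinds of tails are considered:
\begin{align}
\pi(b)&\asymp(2+|b|)^{-r}(\log(2+|b|))^{-1-\gamma},&&\gamma>0,\label{logtail}\\
\pi(b)&\asymp(2+|b|)^{-r-\kappa},&&\kappa>0.\label{powtail}
\end{align}
They satisfy the tail bounds of Theorem \ref{T1} with exponents $\gamma$ and $\kappa$ respectively. The next two theorems are our main results.

\begin{Theorem}\label{T2}
Consider the cosine machine with $\beta=1$, any $A>0$, and the prior (\ref{logtail}), where $0<\gamma<\lambda+2$. Put
\[
\eps_n=\begin{cases}1&(\gamma<\lambda),\\ 1/\log n&(\gamma=\lambda),\\ n^{\lambda-\gamma}&(\gamma>\lambda).\end{cases}
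\]
Then $\Delta_1\asymp\Delta_2\asymp E\av{K^2}\asymp\eps_n$. If $\gamma>\lambda$, then also $\Delta_V\asymp\eps_n$.
\end{Theorem}

\begin{Theorem}\label{T3}
Consider the cosine machine with the prior (\ref{powtail}), where $0<\kappa<r(\beta-1)$. For every $\delta>0$ there is $A_0$ such that, if $A\ge A_0$, then
\[
P\bigl(\max\{\WAIC_1,\WAIC_2,\WAIC_V\}\le\delta\bigr)\to1 .
\]
Each of the three remainders then has lower limit at least $\log2-\delta$.
\end{Theorem}

We call the posterior consistent if $\av{K}\to0$ in probability. Theorems \ref{T1} and \ref{T2} give two distinct thresholds.

\begin{Corollary}
For the cosine machine with $\beta=1$ and the prior (\ref{logtail}), each equation of states holds if and only if $\gamma>1+\lambda$. The posterior is consistent if and only if $\gamma\ge\lambda$.
\end{Corollary}

\noindent{\bf Remark.} Let $\lambda=1/2$ and let $\pi$ be smooth. The log density ratio of the cosine machine is bounded and analytic on a complex neighborhood of $W$. If the prior is restricted to any ball $|b|\le R$, the theorems of \cite{W1} apply. Hence the failure is caused by noncompactness alone.

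\section{Consequences for Information Criteria}

\subsection{Cross Validation}

For $\beta=1$ the leave-one-out cross validation loss is
\[
CV=\frac1n\sum_i\log\av{1/p(y_i|x_i,w)}.
\]
The next theorem shows that the bias in Theorem \ref{T2} is present in typical samples, and that cross validation does not share it. We write $Y_n\asymp_p\eps_n$ if for every $\eta>0$ there is $C$ such that $P(\eps_n/C\le Y_n\le C\eps_n)\ge1-\eta$ for large $n$.

\begin{Theorem}\label{T4}
In Theorem \ref{T2}, let $\lambda<\gamma<\lambda+1$. Then
\[
BL_g=\log2+o_p(n^{\lambda-\gamma}),\qquad CV=\log2+o_p(n^{\lambda-\gamma}),
\]
whereas
\[
\log2-\WAIC_1\asymp_p n^{\lambda-\gamma},\qquad \log2-\WAIC_V\asymp_p n^{\lambda-\gamma}.
\]
\end{Theorem}

A model which satisfies the assumptions of \cite{W1} for the same true distribution has $\WAIC=\log2+O_p(1/n)$. Therefore, with probability tending to one, WAIC prefers the cosine machine to any such fixed model, and also to the true distribution itself.

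\subsection{A Machine with Two Parameters}

Table \ref{tab} lists the results for $r=1$ and the uniform prior on $a$. The case $\gamma=1$ is the tail of the log-Cauchy distribution, a proper substitute for the scale invariant prior $db/|b|$. There the posterior is consistent, but $CV-\WAIC_V\asymp_p n^{-1/2}$, in contrast with $O_p(n^{-2})$ on compact sets \cite[Corollary 1]{W2}.

It was suggested in \cite{W1} that $\beta$ be chosen by minimizing WAIC. Take the Cauchy prior, one value $\beta<2$, one value $\beta>2$, and a large $A$. At the first value the posterior is consistent and WAIC tends to $\log 2$. At the second, WAIC reports almost perfect prediction of fair coins, so this value is selected.

\begin{table}[tb]
\centering
\begin{tabular}{|c|c|c|}
\hline
Prior on $b$ & $\beta$ & $\Delta_1,\ \Delta_2$\\ \hline
any proper prior & $\beta<1$ & $o(1/n)$\\ \hline
(\ref{logtail}), $\gamma>3/2$ & $1$ & $o(1/n)$\\
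(\ref{logtail}), $\gamma=3/2$ & $1$ & $\asymp1/n$\\
(\ref{logtail}), $\gamma=1$ & $1$ & $\asymp n^{-1/2}$\\
(\ref{logtail}), $\gamma=1/2$ & $1$ & $\asymp1/\log n$\\
(\ref{logtail}), $\gamma<1/2$ & $1$ & $\asymp1$\\ \hline
Cauchy & $\beta<2$ & $o(1/n)$\\
Cauchy & $\beta>2$ & $\asymp1$ for large $A$\\ \hline
\end{tabular}
\caption{Remainders for the two-parameter cosine machine}\label{tab}
\end{table}

\section{Learning Theory on Noncompact Sets}

\subsection{Outline of the Proof}

The argument has four steps.\\
(1) Removing one sample bounds the remainders by a posterior moment of $K$. Posterior concentration then gives Theorem \ref{T1}.\\
(2) For the cosine machine at $\beta=1$, the remainders are comparable to $E\av{a^4}$, apart from terms which are nonlinear in the posterior.\\
(3) Likelihoods at most pairs of frequencies are almost uncorrelated. A truncated second moment argument evaluates $E\av{a^4}$ and shows that the nonlinear terms cannot cancel it.\\
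(4) For $\beta>1+\kappa/r$, we evaluate the exponential growth of $Z$ and deduce that the posterior memorizes the labels.

\subsection{Basic Properties}

Let $\av{\cdot}_-$ be the posterior average for $X_1,\dots,X_{n-1}$. The first two lemmas assume (B.1) and (B.2).

\begin{Lemma}\label{L1}
Each of the three remainders satisfies $|\Delta|\le CE\av{K^{3/2}}_-$.
\end{Lemma}

\begin{Lemma}\label{L2}
(1) For $0<\theta\le1$ there is $c_\theta\ge0$, positive if $\theta<1$, such that $E[L(w)^\theta]\le e^{-c_\theta nK(w)}$ and, for every unit cube $Q\subset\R^r$ and $t\ge0$,
\[
E\bigl[\sup\{L(w)^\theta:\ b\in Q,\ K(w)\ge t\}\bigr]\le Cn^de^{-c_\theta nt}.
\]
(2) For every $s>0$, $E[Z^{-s}]\le C_s\Phi(1/n)^{-s}$. In particular, $P(Z<n^{-\lambda-\delta})=O(n^{-3})$ for every $\delta>0$.
\end{Lemma}

Throughout, $\{Q_j\}$ is the partition of $\R^r$ into lattice unit cubes, and $\pi_j=\varphi\{b\in Q_j\}$. We write $P^w$ and $E^w$ when the samples are drawn from $p(\cdot|w)$, so that
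\begin{equation}\label{change}
E[L(w)Y]=E^w[Y].
\end{equation}

\subsection{The Cosine Machine}

Put $\ell=1+yu=e^{-f}$, and let $\ell_i$ be its value at $X_i$. Since
\begin{equation}\label{sinc}
E_x[\cos(v\cdot x)]=\prod_{j=1}^r\frac{\sin v_j}{v_j},
\end{equation}
we have $\inf_bE_x[\cos^2(b\cdot x)]>0$. Therefore, uniformly in $w$,
\begin{equation}\label{basic}
\begin{gathered}
|u|\le\min\{|a|,\tanh A\},\qquad K\asymp E_x[u^2]\asymp a^2,\qquad E_x[u^4]\asymp a^4,\\
|u(x,w)-u(x,w')|\le|a-a'|+\sqrt r\,|a|\,|b-b'|.
\end{gathered}
\end{equation}
In particular $\Phi(t)\asymp t^\lambda$ for $t\le1$.

Let $g_0(u)$, $g_1(u)$, $g_2(u)$ be the averages of $-\log\ell$, $\ell\log\ell$, $\ell(\log\ell)^2$ over $y=\pm1$. On $|u|\le\tanh A$,
\begin{equation}\label{quartic}
2g_1-u^2\asymp u^4,\qquad g_0+3g_1-2u^2\asymp u^4,\qquad u^2-g_2\asymp u^4 .
\end{equation}
The first two relations follow from $g_0=\sum_{j\ge1}u^{2j}/(2j)$ and $g_1=\sum_{j\ge1}u^{2j}/(2j(2j-1))$. The third follows from $(\ell-1)^2-\ell z^2=\ell\,(2\cosh z-2-z^2)$, where $z=\log\ell$.

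Define $H(b)=r\log(2+|b|)$. The frequencies which resonate with $b$ form the set
\[
{\cal N}(b)=\{b':\ |kb\pm k'b'|\le n^2\mbox{ for some sign and integers }1\le k,k'\le n^2\}.
\]

\begin{Lemma}\label{L3}
(1) The volume of ${\cal N}(b)$ is at most $Cn^{2r+4}$. Under (\ref{logtail}), $\pi({\cal N}(b))\le Cn^{4r+4}e^{-H(b)}$.\\
(2) Let $h_1,h_2$ be even $2\pi$-periodic $C^2$ functions with mean zero and $|h_1''|,|h_2''|\le B$. Then $|E_x[h_1(b\cdot x)]|\le C_B/(1+|b|)$, and
\[
|E_x[h_1(b\cdot x)h_2(b'\cdot x)]|\le C_Bn^{-2}\qquad(b'\notin{\cal N}(b)).
\]
\end{Lemma}

Put $\rho(w,w')=E_x[u(x,w)u(x,w')]$. The function $\tanh(a\cos z)$ has mean zero, so
\begin{equation}\label{pair}
E[L(w)L(w')]=(1+\rho(w,w'))^n,\qquad |\rho(w,w')|\le Cn^{-2}\quad(b'\notin{\cal N}(b)).
\end{equation}

\begin{Lemma}\label{L4}
Let $\beta=1$, and let $x$ be independent of $X_1,\dots,X_{n-1}$. Put
\[
S=E\av{a^4}_-,\qquad R_0=E\bigl[|\av{u(x,w)}_-|\,\av{|a|^3}_-\bigr],\qquad R_1=E\bigl[\av{|a|}_-\av{|a|^3}_-\bigr].
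\]
Then $cS-CR_0\le\Delta_i\le CS$ for $i=1,2$, and $cS-CR_1\le\Delta_V\le CS$.
\end{Lemma}

\subsection{Decomposition of the Posterior}

In this subsection the assumptions are those of Theorem \ref{T2}. Then $\pi\{H>s\}\asymp(1+s)^{-\gamma}$ for $s\ge0$. Put $z_n=n^{-\gamma}/\eps_n$.

\begin{Lemma}\label{L5}
$Z=O_p(z_n)$.
\end{Lemma}

By Lemma \ref{L2}, fix $c_*\in(0,1]$ such that $E[L^{1/2}]\le e^{-c_*na^2}$. Let $a_n=(\log n)/\sqrt n$. We divide $W$ into regions of small amplitude, low frequency, and high frequency:
\begin{gather*}
W_s=\{|a|\le a_n\},\qquad W_l=\{|a|>a_n,\ H\le c_*na^2/2\},\\
U=\{|a|>a_n,\ H>c_*na^2/2\}.
\end{gather*}
For $0\le k\le4$ let $\mu_k=\int_U|a|^k\varphi\,dw$. Then $\mu_k\asymp n^{-\gamma}\int_{a_n}^Aa^{k+2\lambda-2\gamma-1}da$, whence
\begin{equation}\label{mu}
\begin{gathered}
cn^{-\gamma}\le\mu_k\le C(\log n)(n^{-\gamma}+n^{-\lambda-k/2}),\\
\mu_4\asymp n^{-\gamma},\qquad \mu_0\asymp z_n\ \mbox{ if }\gamma\le\lambda .
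\end{gathered}
\end{equation}
With $D=2\gamma+4r+d+10$, define an event and a random set by
\begin{align*}
\Omega&=\{\log L(w)\le H(b)+D\log n\ \mbox{ for all }w\},\\
T&=\{w\in U:\ \log L(w)\le H(b)-D\log n\}.
\end{align*}
Finally put
\[
N_k=\int_T|a|^kL\varphi\,dw,\qquad
\Xi=\iint_{w\in T,\ b'\in{\cal N}(b)}L(w)L(w')\varphi(w)\varphi(w')\,dw\,dw'.
\]

\begin{Lemma}\label{L6}
For large $n$ the following hold.\\
(1) $P(\Omega^c)=O(n^{-3})$ and $E[Z(W_l)1_\Omega]\le e^{-c(\log n)^2}$.\\
(2) $E[1_\Omega\int_{U\setminus T}|a|^kL\varphi\,dw]\le C\mu_{k-1}(\log n)/\sqrt n$ for $1\le k\le4$.\\
(3) $E[\Xi]\le Cn^{-2\gamma-6}$.\\
(4) $E[N_k^2]\le C\mu_k^2$ and $P(N_k<c\mu_k)=O(1/n)$ for $0\le k\le4$.
\end{Lemma}

\subsection{Proof of Theorem \ref{T1}}

By Lemma \ref{L1}, it suffices to bound $E\av{K^{3/2}}$. Let $t_n=C_0(\log n)/n$ with $C_0$ large. The set $\{K\le t_n\}$ contributes at most $t_n^{3/2}$. By Lemma \ref{L2}(2), for every set $U'$ and $0<s\le1$,
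\begin{equation}\label{frac}
E\av{1_{U'}}\le n^{s(\lambda+\delta)}E[Z(U')^s]+O(n^{-3}).
\end{equation}

(1) We have $E[Z\{K>t_n\}]\le e^{-c_\beta nt_n}$. Apply (\ref{frac}) with $s=1$.

(2) For $t_n\le t\le\sup K$, divide the shell $\{t<K\le2t\}$ into the part $U_1$ where $|b|\le R$ and the rest $U_2$, with $R^r=\exp(c_{1/2}nt/2)$. Summing Lemma \ref{L2}(1) over $O(R^r)$ cubes gives
\[
E[Z(U_1)^{1/2}]\le Cn^d\exp(-c_{1/2}nt/2).
\]
By the tail condition, $E[Z(U_2)]=\varphi(U_2)\le Ct^{\lambda-\delta}(nt)^{-\gamma}$. By (\ref{frac}), the contribution of the shell to $E\av{K^{3/2}}$ is at most
\[
Cn^{2\delta}t^{3/2}(nt)^{\lambda-\gamma}+O(n^{-3})\le Cn^{2\delta}(n^{-3/2}+n^{\lambda-\gamma}).
\]
There are $O(\log n)$ dyadic shells, and $\delta$ is arbitrary.

(3) Choose $\theta<1$ such that $s=\theta/\beta>r/(r+\kappa)$. The cubes at distance about $2^k$ from the origin number $O(2^{kr})$ and have total mass $O(2^{-k\kappa})$. By H\"older's inequality,
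\[
\sum_j\pi_j^s\le C\sum_{k\ge0}2^{kr(1-s)-k\kappa s}<\infty.
\]
Since $z\mapsto z^s$ is subadditive, Lemma \ref{L2}(1) gives
\[
E[Z\{K>t_n\}^s]\le Cn^de^{-c_\theta nt_n}\sum_j\pi_j^s .
\]
Now apply (\ref{frac}). (Q.E.D.)

\subsection{Proof of Theorem \ref{T2}}

Fix $\delta>0$ with $2\delta<\min\{1/2,\lambda+2-\gamma\}$, and with $2\delta<\gamma-\lambda$ if $\gamma>\lambda$. Let $\Omega_*=\Omega\cap\{Z\ge z_nn^{-\delta}\}$. If $\gamma>\lambda$, then $P(\Omega_*^c)=O(n^{-3})$ by Lemmas \ref{L2}(2) and \ref{L6}(1). If $\gamma\le\lambda$, then $P(\Omega_*^c)=O(1/n)$ by $Z\ge N_0$, (\ref{mu}), and Lemma \ref{L6}(4). In both cases $P(\Omega_*^c)=o(\eps_n)$.

Firstly, we discard the complement of $T$. By Lemma \ref{L6}(1),(2),
\begin{equation}\label{out}
E\av{|a|^k1_{W\setminus T}}\le a_n^k+o(\eps_n)+Cn^{\delta-1/2}(\log n)\,\frac{\mu_{k-1}}{z_n}\qquad(1\le k\le4).
\end{equation}
For $k=4$, the last term is at most $C\eps_nn^\delta(\log n)^2(n^{-1/2}+n^{\gamma-\lambda-2})$ by (\ref{mu}). Hence
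\begin{equation}\label{out4}
E\av{a^41_{W\setminus T}}=o(\eps_n).
\end{equation}

Secondly, we evaluate $\av{a^41_T}=N_4/Z$. If $\gamma>\lambda$, the Cauchy--Schwarz inequality and Lemmas \ref{L2}(2) and \ref{L6}(4) give $E[N_4/Z]\le C\mu_4n^\lambda$. If $\gamma\le\lambda$, Lemma \ref{L6}(4) and $N_4/Z\le A^4$ give $E[N_4/Z]\le C\mu_4/\mu_0+O(1/n)$. Both bounds are $O(\eps_n)$. Conversely, $N_4\ge cn^{-\gamma}$ with probability tending to one, and $Z=O_p(z_n)$ by Lemma \ref{L5}. Therefore
\begin{equation}\label{a4}
\av{a^4}\asymp_p\eps_n,\qquad E\av{K^2}\asymp E\av{a^4}\asymp\eps_n.
\end{equation}
All these estimates also hold with $n-1$ samples. Thus $S\asymp\eps_n$ in Lemma \ref{L4}, and it remains to bound $R_0$ and $R_1$.

Thirdly, let $\gamma>\lambda$. We have $\av{a^2}^2\le2(N_2/Z)^2+2\av{a^41_{W\setminus T}}$. By (\ref{out4}), Lemma \ref{L6}(4), and (\ref{mu}),
\begin{align*}
E[\av{a^2}^2]&\le o(\eps_n)+Cn^{2\lambda+2\delta}\mu_2^2\\
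&\le o(\eps_n)+Cn^{2\delta}(\log n)^2(\eps_n^2+n^{-2})=o(\eps_n).
\end{align*}
H\"older's inequality gives $R_0\le R_1\le(E[\av{a^2}_-^2])^{1/4}S^{3/4}=o(\eps_n)$. Lemma \ref{L4} proves the claim for all three remainders.

Lastly, let $\gamma\le\lambda$, so that $\eps_n\ge1/\log n$. By (\ref{out}) with $k=1$, $E\av{|a|1_{W\setminus T}}=o(\eps_n)$. By (\ref{pair}),
\begin{align*}
E_x[\av{u1_T}^2]&=Z^{-2}\iint_{T\times T}\rho(w,w')L(w)L(w')\varphi(w)\varphi(w')\,dw\,dw'\\
&\le Cn^{-2}+Z^{-2}\Xi.
\end{align*}
By Lemma \ref{L6}(3), the expectation of this quantity on $\Omega_*$ is $O(n^{-2})$. Since $|u|\le1$, it follows that $EE_x|\av{u}|=o(\eps_n)$. Thus $R_0=o(\eps_n)$, and Lemma \ref{L4} proves the claim for $\Delta_1$ and $\Delta_2$. (Q.E.D.)

\subsection{Proof of Theorem \ref{T3}}

Put $\alpha=1+\kappa/r$ and $\theta=\beta/\alpha>1$, so that $\pi\asymp e^{-\alpha H}$. Let $F_a(z)=1+\tanh(a\cos z)$. For a smooth function $\psi$ on $(0,2)$, define
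\begin{gather*}
\Gamma(a)=\frac1{2\pi}\int_0^{2\pi}F_a^\theta\,dz,\qquad
[\psi]_a=\frac1{2\pi\Gamma(a)}\int_0^{2\pi}F_a^\theta\,\psi(F_a)\,dz,\\
\psi_n(w)=\frac1n\sum_i\psi(\ell_i).
\end{gather*}
Both $\Gamma(a)$ and $[\psi]_a$ are even in $a$. Because $(1+u)^\theta+(1-u)^\theta$ increases strictly with $|u|$, $\Gamma(a)$ increases strictly with $|a|$. Write $\Gamma=\Gamma(A)>1$. Note that $\ell=F_a(b\cdot x)$ for $y=1$ and $\ell=F_a(b\cdot x+\pi)$ for $y=-1$, so Lemma \ref{L3}(2) applies to centered smooth functions of $\ell$ for each label. We shall prove
\begin{equation}\label{limit}
\av{\psi_n}\to[\psi]_A\quad\mbox{in probability}.
\end{equation}

Firstly, we bound $Z$ from below. Let $e_*=[\log]_A$ and $J=\theta e_*-\log\Gamma$. This is a relative entropy, so $J\ge0$. Fix $\eta>0$, and let $\sigma$ be the uniform distribution on $\{R\le|b|\le2R\}$, where $R^r=e^{n(J+2\theta\eta)}$. Put
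\[
\Lambda(b)=\frac{L(A,b)^\theta}{\Gamma^n},\qquad
Y=\int\Lambda(b)\,1\{|\log L(A,b)-ne_*|\le n\eta\}\,\sigma(db).
\]
By Lemma \ref{L3}(2), $E[\Lambda(b)]=(1+O(1/R))^n\to1$ uniformly on the shell. Under the law tilted by $\Lambda(b)$, the variables $\log\ell_i$ are independent and bounded, with mean $e_*+O(1/R)$. Hence $E[Y]\to1$.

For $b,b'$ in the shell with $b'\notin{\cal N}(b)$, the same lemma gives $E[\Lambda(b)\Lambda(b')]\le(1+Cn^{-2})^n$. For the other pairs, we bound one factor in $Y^2$ by its maximum $e^{n(J+\theta\eta)}$. By Lemma \ref{L3}(1),
\[
E[Y^2]\le1+o(1)+Ce^{n(J+\theta\eta)}n^{2r+4}R^{-r}=1+o(1).
\]
So $Y>0$ with probability tending to one, and then some $b$ in the shell has $\log L(A,b)\ge n(e_*-\eta)$. The function $\log L$ is $Cn$-Lipschitz. Integrating over a $1/n$-neighborhood of $(A,b)$ in $W$, we obtain
\begin{equation}\label{Zlow}
Z\ge cn^{-d}R^{-r\alpha}e^{\beta n(e_*-\eta)}=cn^{-d}\,\Gamma^{\alpha n}e^{-3\beta\eta n}.
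\end{equation}

Secondly, we bound $Z_s=\int L^\beta e^{sn\psi_n}\varphi\,dw$ from above for a small fixed real $s$. Put $G(\ell)=\ell^\theta e^{s\psi(\ell)/\alpha}$ and
\[
\Gamma_s=\max_{|a|\le A}\frac1{2\pi}\int_0^{2\pi}G(F_a)\,dz
=\max_{|a|\le A}\Gamma(a)\Bigl(1+\frac s\alpha[\psi]_a+O(s^2)\Bigr).
\]
The maximizing $|a|$ tends to $A$ as $s\to0$. Hence
\begin{equation}\label{deriv}
\alpha\log(\Gamma_s/\Gamma)=s[\psi]_A+o(|s|).
\end{equation}
By Lemma \ref{L2}(1) with exponent one, $\sup_{|b|\le n}L\le n^C$ with probability tending to one. The region $|b|\le n$ then contributes at most $n^Ce^{C|s|n}$ to $Z_s$, which is less than $\Gamma_s^{\alpha n}$ if $s$ is small. Since $L\le2^n$, the region $H>C_1n$ contributes at most one for a large constant $C_1$.

Let $Z_s'$ be the remaining part. The cubes which meet this region satisfy $\sum_j\pi_j^{1/\alpha}=O(n)$. On them, $E[G(\ell)]\le\Gamma_s+C/n$ by Lemma \ref{L3}(2). Since $\sum_i\log G(\ell_i)$ is $Cn$-Lipschitz, a $1/n$-net gives
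\[
E[(Z_s')^{1/\alpha}]\le\sum_j\pi_j^{1/\alpha}E\Bigl[\sup_{|a|\le A,\,b\in Q_j}\prod_iG(\ell_i)\Bigr]\le Cn^{d+1}\Gamma_s^n .
\]
Combine Markov's inequality with (\ref{Zlow}). For every $\eta>0$, with probability tending to one,
\[
\av{e^{sn\psi_n}}=Z_s/Z\le(\Gamma_s/\Gamma)^{\alpha n}e^{\eta n}.
\]
Given $\epsilon>0$, take $|s|$ so small that the error in (\ref{deriv}) is below $|s|\epsilon/3$, and take $\eta=|s|\epsilon/3$. Chernoff's bound, with both signs of $s$, shows that the posterior probability of $|\psi_n-[\psi]_A|>\epsilon$ tends to zero in probability. Since $\psi_n$ is bounded, (\ref{limit}) follows.

Lastly, take $\psi(\ell)=-\log(\ell/2)+(\log(\ell/2))^2$. Then $0\le BL_t\le GL_t$ and $GL_t+V\le\av{\psi_n}$. Hence each criterion is at most $(1+2\beta)\av{\psi_n}$. The function $\ell^\theta\psi(\ell)$ is bounded on $(0,2)$ and tends to zero at both ends. As $A\to\infty$, $F_A$ tends to $0$ or $2$ almost everywhere, and $\Gamma(A)\ge1$. Thus $[\psi]_A\to0$. Choose $A_0$ so that $(1+2\beta)[\psi]_A<\delta$ for $A\ge A_0$. This proves the first assertion. The second follows because the criteria are bounded for fixed $A$, and $BL_g,GL_g\ge\log2$. (Q.E.D.)

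\subsection{Proof of Theorem \ref{T4}}

Put $\tau_n=(\log n)^{2\lambda+1}(n^{-1/2}+\eps_n)$. Since $0<\gamma-\lambda<1$, we have $\tau_n^2=o(\eps_n)$. By (\ref{mu}),
\[
\int_{W_s\cup U}|a|\varphi\,dw\le Ca_n^{2\lambda+1}+\mu_1\le Cn^{-\lambda}\tau_n.
\]
Also $1/Z=O_p(n^\lambda)$, and $W_l$ is negligible by Lemma \ref{L6}(1). Hence $\av{|a|}=O_p(\tau_n)$. In particular,
\[
BL_g-\log2=E_x[g_0(\av{u})]\le C\av{|a|}^2=o_p(\eps_n).
\]

For smooth $\psi$, let $\psi_n$ be as in the preceding proof, and let $\bar\psi(w)=E_X[\ell\,\psi(\ell)]$ be its mean under $P^w$. Then $E^w|\psi_n-\bar\psi|\le C|a|/\sqrt n$. By (\ref{change}), the same argument gives
\[
\av{|\psi_n-\bar\psi|}=O_p(\tau_n/\sqrt n)=o_p(\eps_n).
\]
Uniformly in $i$,
\[
\log\av{\ell_i^{\pm1}}=\av{\ell_i^{\pm1}-1}+O(\av{|a|}^2),\qquad\av{\log\ell_i}^2=O(\av{|a|}^2).
\]
Consequently each of the three criteria below equals $\log2+\av{\bar\psi}+o_p(\eps_n)$, where
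\[
\begin{array}{lll}
CV:&\psi=\ell^{-1}-1,&\bar\psi=0,\\
\WAIC_1:&\psi=\ell-1-2\log\ell,&\bar\psi=-E_x[2g_1-u^2],\\
\WAIC_V:&\psi=1-\ell+(\log\ell)^2,&\bar\psi=-E_x[u^2-g_2].
\end{array}
\]
In the last two lines $-\bar\psi\asymp a^4$ by (\ref{quartic}). The theorem follows from (\ref{a4}). (Q.E.D.)

\section{Discussion}

Firstly, let us explain the exponent $1+\lambda$. Frequencies larger than $e^{Cn}$ have prior mass of order $n^{-\gamma}$. There are so many of them that their likelihood ratios average to one. The neighborhood of $a=0$ contributes $n^{-\lambda}$ to $Z$. For $\gamma>\lambda$ the posterior thus gives weight $n^{\lambda-\gamma}$ to parameters which fit the labels by chance. The equations of states express a cancellation at second order in $f$, and at these parameters $f$ is not small. The fourth order terms survive, and they reach $1/n$ at $\gamma=1+\lambda$.

Secondly, we record the origin of the methods. Lemma \ref{L1} is Watanabe's cumulant expansion \cite{W2,W5}. The concentration bounds in Theorem \ref{T1} follow \cite{WH,Zhang} for $\beta<1$, the sieve method of \cite{BSW,GGV} for $\beta=1$, and the summation of fractional powers of prior masses in \cite{Walker} for $\beta>1$. The tests in Lemma \ref{L5} are of the type used in \cite{GGV}. The averaging of many oscillating likelihoods is the mechanism of Barron's example, and the ability of one frequency to fit arbitrary labels is classical \cite{Vapnik}. The truncated second moment method and the transition in Theorem \ref{T3} are familiar from the random energy model \cite{Derrida}. Our contribution is the critical exponents, the matching lower bounds, and the separation of WAIC from cross validation.

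Thirdly, the theorems concern the exact posterior with inputs of unlimited precision. The responsible frequencies grow exponentially with $n$, and a Markov chain of practical length need not visit them.

Lastly, two cases are not decided here. One is the boundary $\kappa=r(\beta-1)$ for $\beta>1$. The other is the exact threshold for $a\sin(bx)$ with normal noise. Theorem \ref{T1} applies to that model, but our lower bounds are proved for the classification machine only.

\section{Conclusion}

In the equations of states, compactness can be exchanged for uniform bounds on the model and a tail condition on the prior. No tail condition is needed for $\beta<1$. The logarithmic exponent $1+\lambda$ for $\beta=1$ and the power $r(\beta-1)$ for $\beta>1$ cannot be lowered, even for analytic machines with bounded log likelihood.

\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}

Let $f=f(X_n,w)$, $f'=f(X,w)$, and $F(s,t)=\log\av{e^{-sf-tf'}}_-$. The full posterior is the tilt of $\av{\cdot}_-$ by $e^{-\beta f}$. By exchangeability,
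\begin{equation}\label{loo}
\begin{aligned}
E[B_g]&=E[F(\beta,0)-F(\beta,1)],& E[G_g]&=-E[\partial_tF(\beta,0)],\\
E[B_t]&=E[F(\beta,0)-F(\beta+1,0)],& E[G_t]&=-E[\partial_sF(\beta,0)],\\
E[V]&=E[\partial_s^2F(\beta,0)].
\end{aligned}
\end{equation}
The third derivatives of $F$ are cumulants of $(f,f')$ under a tilted posterior. On $[0,\beta+1]\times[0,1]$ the tilting density is at most $e^{C(M(X_n)+M(X))}$. By (B.1), these derivatives are bounded by $Ce^{C(M(X_n)+M(X))}\av{K^{3/2}}_-$, whose two factors are independent.

We may therefore replace $F$ in (\ref{loo}) by its quadratic Taylor polynomial, with an error $O(E\av{K^{3/2}}_-)$. The coefficient of $st$ has expectation $E[\av{K^2}_--\av{K}_-^2]$, which is absorbed in this error. Put $k=E\av{K}_-$ and $v=E[\av{f^2}_--\av{f}_-^2]$. Up to the same error,
\begin{gather*}
E[B_g]=k-\tfrac12v,\qquad E[B_t]=k-(\beta+\tfrac12)v,\\
E[G_g]=k,\qquad E[G_t]=k-\beta v,\qquad E[V]=v.
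\end{gather*}
These terms cancel in each remainder. (Q.E.D.)

\subsection{Proof of Lemma \ref{L2}}

(1) Since $E[e^{-f}]=1$, we have $K=E[e^{-f}-1+f]$. The part of this expectation on $\{M>m\}$ is at most $K\,E[M^2e^{CM};M>m]$, hence at most $K/2$ for a large constant $m$. On $\{M\le m\}$ the function $f$ is uniformly bounded. For $\theta<1$, the nonnegative function $\theta e^{-z}+1-\theta-e^{-\theta z}$ is at least $c(e^{-z}-1+z)$ on a bounded interval. Therefore $E[e^{-\theta f}]\le1-c_\theta K$. For $\theta=1$ this holds with $c_\theta=0$. The first bound follows.

The set $\{b\in Q,\ K\ge t\}$ contains a $1/n$-net of itself with at most $Cn^d$ points. If $|w-w_0|\le1/n$, then $L(w)^\theta\le L(w_0)^\theta\exp(\sum_iM(X_i)/n)$. For a net point $w_0$,
\[
E[e^{-\theta f(X,w_0)+M(X)/n}]\le1-c_\theta t+C/n.
\]
Summing over the net gives the second bound.

(2) Let $\bar f$ be the average of $f$ under the prior conditioned on $\{K\le1/n\}$. By Jensen's inequality, $Z\ge\Phi(1/n)\exp(-\beta\sum_i\bar f(X_i))$. Since $E[\bar f]\le1/n$ and $|\bar f|\le M/\sqrt n$, we have $E[e^{s\beta\bar f}]\le1+C_s/n$. This proves the moment bound. The last assertion follows from (B.2) and Markov's inequality with large $s$. (Q.E.D.)

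\subsection{Proof of Lemma \ref{L3}}

(1) The set ${\cal N}(b)$ is a union of at most $2n^4$ balls of radius at most $n^2$. Its points satisfy $|b'|\ge|b|/n^2-1$, so $2+|b'|\ge(2+|b|)/n^2$ for $n\ge2$. Hence $\pi(b')\le Cn^{2r}e^{-H(b)}$ on it.

(2) Expand $h_1,h_2$ in cosine series. Their $k$th coefficients are $O(B/k^2)$. By (\ref{sinc}), $|E_x[\cos(v\cdot x)]|\le C/(1+|v|)$, which gives the first bound. In the product of the two series, the terms with an index above $n^2$ contribute $O(n^{-2})$. For the other terms $|kb\pm k'b'|>n^2$, so $|E_x[\cos(kb\cdot x)\cos(k'b'\cdot x)]|\le Cn^{-2}$. The coefficients are summable. (Q.E.D.)

\subsection{Proof of Lemma \ref{L4}}

In this proof $\av{\cdot}$ stands for $\av{\cdot}_-$, and $X_n=(x,y)$. Put
\[
m=\av{u},\qquad v=\av{u^2},\qquad e_0=|m|\av{|a|^3},\qquad e_1=\av{|a|}\av{|a|^3}.
\]
We have $\av{|a|^i}\av{|a|^j}\le\av{|a|^{i+j}}$. Together with the Cauchy--Schwarz inequality, this gives
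\[
m^4\le m^2v\le|m|\av{|a|}\av{a^2}\le e_0\le e_1\le\av{a^4},\qquad\av{a^2}^2\le e_1.
\]
All denominators below are bounded away from zero because $|u|\le\tanh A$. We use (\ref{loo}) with $\beta=1$, and the identity
\[
\frac{\av{h_0+yh_1}}{\av{\ell}}=\frac{\av{h_0}-m\av{h_1}}{1-m^2}+y\,\frac{\av{h_1}-m\av{h_0}}{1-m^2}
\]
for functions $h_0,h_1$ which do not depend on $y$.

Since $\ell\log\ell=g_1(u)+y(u+O(|u|^3))$, the identity gives
\begin{equation}\label{llog}
\frac{\av{\ell\log\ell}}{\av{\ell}}=\av{g_1}-m^2+O(e_0)+y\bigl(m+O(\av{|a|^3})\bigr),
\end{equation}
where the error terms do not depend on $y$. The square of (\ref{llog}) has average $m^2+O(e_1)$ over $y$. Apply the identity also to $\ell K=K+yuK$ and to $\ell(\log\ell)^2=g_2(u)+y\,O(|u|^3)$. Using $K=E_x[g_0]$, we obtain
\begin{align*}
E[G_t]&=E[-\av{g_1}+m^2]+O(R_0),\\
E[G_g]&=E\av{g_0}+O(R_0),\\
E[V]&=E[\av{g_2}-m^2]+O(R_1).
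\end{align*}
Next, $E[B_t]=-E\log(\av{\ell^2}/\av{\ell})$. Averaging over $y$ gives
\begin{align*}
E[B_t]&=E\bigl[-\tfrac12\log((1+v)^2-4m^2)+\tfrac12\log(1-m^2)\bigr]\\
&=E\bigl[-\log(1+v)+\tfrac32m^2\bigr]+O(R_0).
\end{align*}
Since $0\le v-\log(1+v)\le v^2$,
\[
-CR_0\le E[B_t]-E[-v+\tfrac32m^2]\le CR_1.
\]

For $B_g$, let $x'$ be the test input, and put $u'=u(x',w)$, $m'=\av{u'}$, and $\chi=\av{uu'}-mm'$. Then $|\chi|\le2\av{a^2}$. The predictive mean of the test label is
\[
\hat u=\frac{\av{\ell u'}}{\av{\ell}}=m'+\frac{y\chi}{1+ym},
\]
and $E[B_g]=E[g_0(\hat u)]$. The average of $\hat u^2$ over $y$ is $m'^2-2mm'\chi/(1-m^2)$ plus a term between $0$ and $C\chi^2$. Moreover $0\le g_0(\hat u)-\hat u^2/2\le C\av{|a|}^4$. Since $E[m'^2]=E[m^2]$,
\[
-CR_0\le E[B_g]-\tfrac12E[m^2]\le CR_1.
\]

Substitute these estimates into
\[
\Delta_1=E[B_g+B_t-2G_t],\quad \Delta_2=E[G_g+2B_t-3G_t],\quad \Delta_V=E[B_g-B_t-V].
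\]
The terms in $m^2$ cancel, and
\begin{align*}
-CR_0&\le\Delta_1-E\av{2g_1-u^2}\le CR_1,\\
-CR_0&\le\Delta_2-E\av{g_0+3g_1-2u^2}\le CR_1,\\
-CR_1&\le\Delta_V-E\av{u^2-g_2}\le CR_1.
\end{align*}
The lemma follows from (\ref{quartic}), (\ref{basic}), and $R_1\le S$. (Q.E.D.)

\subsection{Proof of Lemma \ref{L5}}

Let $w_0=(a_0,b_0)$ with $a_0\ne0$, and put $u_0=u(\cdot,w_0)$ and $s_0^2=E_x[u_0^2]$. Suppose that $\sup_x|u(x,w)-u_0(x)|\le s_0/2$. The statistic $\sum_iy_iu_0(x_i)$ has mean zero under $P$ and mean at least $ns_0^2/2$ under $P^w$. Its summands are bounded by $|a_0|$. By Hoeffding's inequality, the test which rejects when it exceeds $ns_0^2/4$ has both error probabilities at most $\exp(-2c_0na_0^2)$, for a constant $c_0>0$.

For each integer $k\ge0$ with $2^k\le A\sqrt n$, consider the set
\[
\{w\in W:\ 2^k\le\sqrt n|a|<2^{k+1},\ H(b)\le c_04^k\}.
\]
Divide it into cells of side $\eta2^k/\sqrt n$ in $a$ and side $\eta$ in $b$. There are at most $C\exp(c_04^k)$ cells. By (\ref{basic}), if the constant $\eta$ is small, then one test of the above form serves for a whole cell.

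Let $\Omega'$ be the event that no test with $k\ge k_0$ rejects. Its complement has probability at most $C\sum_{k\ge k_0}\exp(-c_04^k)$, which is small uniformly in $n$ when $k_0$ is large. By (\ref{change}),
\begin{align*}
E[Z1_{\Omega'}]&=\int P^w(\Omega')\varphi\,dw\\
&\le C\Bigl(\frac{4^{k_0}}n\Bigr)^\lambda+C\sum_{1\le 2^k\le A\sqrt n}\Bigl(\frac{4^k}n\Bigr)^\lambda\bigl(e^{-2c_04^k}+4^{-k\gamma}\bigr).
\end{align*}
Here $4^{-k\gamma}$ accounts for the prior mass of $\{H>c_04^k\}$. The right side is at most $C(k_0)z_n$ in each of the three cases for $\gamma$. Markov's inequality completes the proof. (Q.E.D.)

\subsection{Proof of Lemma \ref{L6}}

From (\ref{change}), $E[L^{1/2}]\le e^{-c_*na^2}$, and $E[L^2]\le e^{na^2}$, we have
\begin{equation}\label{tails}
P^w(\log L\le s)\le e^{s/2-c_*na^2},\qquad P^w(\log L\ge s)\le e^{na^2-s}.
\end{equation}

(1) Let $H_j=\inf_{Q_j}H$. Since $L\le2^n$, only cubes with $H_j\le n$ can violate the inequality which defines $\Omega$. For these cubes $\sum_je^{-H_j}=O(n)$. Lemma \ref{L2}(1) with $\theta=1$ and Markov's inequality give $P(\Omega^c)\le Cn^{d+1-D}$.

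On $\Omega$, every $w\in W_l$ satisfies $\log L\le c_*na^2$ for large $n$, because $na^2>(\log n)^2$. By (\ref{change}) and (\ref{tails}), $E[Z(W_l)1_\Omega]\le\exp(-c_*(\log n)^2/2)$.

(2) On $\Omega$, every $w\in U\setminus T$ satisfies $|\log L-H|\le D\log n$. Under $P^w$, the variable $\log\ell$ is bounded by $C|a|$. Its conditional variance given $x$ is $(1-u^2)a^2\cos^2(b\cdot x)$, so its variance is at least $ca^2$. The Berry--Esseen theorem shows that the standardized distribution function of $\log L$ is within $C/\sqrt n$ of the normal one, uniformly in $w$. Hence
\[
P^w(|\log L-H|\le D\log n)\le\frac{C\log n}{\sqrt n\,|a|}.
\]
Multiply by $|a|^k\varphi$, integrate over $U$, and use (\ref{change}).

(3) On $T$ we have $L(w)\le e^{H(b)}n^{-D}$. Since $E[L(w')]=1$, Lemma \ref{L3}(1) gives $E[\Xi]\le Cn^{4r+4-D}\le Cn^{-2\gamma-6}$.

(4) Divide the double integral for $N_k^2$ according to whether $b'\in{\cal N}(b)$. By (\ref{pair}), part (3), and $\mu_k\ge cn^{-\gamma}$,
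\[
E[N_k^2]\le(1+C/n)\mu_k^2+CE[\Xi]\le(1+C'/n)\mu_k^2 .
\]
Let $N_k'$ and $\mu_k'$ be the corresponding integrals restricted to $\{H>2na^2\}$. Then $\mu_k'\asymp\mu_k$, and the same argument gives $E[N_k'^2]\le(1+C/n)\mu_k'^2$. For $|a|>a_n$ and $H>2na^2$, the second bound in (\ref{tails}) gives
\[
P^w(w\notin T)\le n^De^{-(\log n)^2}.
\]
Thus $E[N_k']\ge(1-C/n)\mu_k'$, and the variance of $N_k'$ is $O(\mu_k'^2/n)$. By Chebyshev's inequality, $N_k\ge N_k'\ge\mu_k'/2$ with probability $1-O(1/n)$. (Q.E.D.)

\end{document}
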